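# Fitzpatrick Functions and Approximate Antiderivatives of Nonmonotone Operators on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone operator on the real line is cyclically monotone, so it has a convex antiderivative. We prove a sharp quantitative form of this fact. For every operator $A$ on the line and every $n\ge 2$, there is a convex function whose Fenchel–Young gap is, at each point of the graph of $A$, at most $1/(n-1)$ times the Fitzpatrick gap of order $n$. Consequently, the supremum of the Fitzpatrick gap of order $n$ over the graph lies between $(n-1)\lambda$ and $n\lambda$, where $\lambda$ is the least $\varepsilon$ such that $A$ is contained in an $\varepsilon$-subdifferential. For a graph with $m$ points, we compute an approximate antiderivative with error at most $(1+\delta)\lambda$ in $O(\delta^{-1}m\log m)$ arithmetic operations, for any $0<\delta\le1$.

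*2020 Mathematics Subject Classification:* 47H05, 26A51, 52B55, 65D99

## Introduction

The Fitzpatrick function [13] and its higher-order versions $F_{A,n}$ [7] turn monotonicity properties of an operator $A$ into properties of convex functions. In particular, $A$ is $n$-cyclically monotone exactly when the gap $F_{A,n}(x,x^*)-\langle x,x^*\rangle$ vanishes on its graph. For cyclically monotone operators, these functions also produce antiderivatives [8].

Gardiner and Lucet [14] gave fast algorithms to evaluate them for finite operators on the real line. They record that on the line all orders of cyclic monotonicity are equivalent [14, Proposition 1.4]. They also point out what happens without monotonicity: there is no antiderivative, $F_{A,\infty}\equiv+\infty$, and the functions $F_{A,n}$ may all be different.

We ask what these functions measure in the nonmonotone case. Does a single $F_{A,n}$ still control all the others, and does it tell how far $A$ is from having an antiderivative? Both answers are positive. For every operator $A$ on the line and every $n\ge2$, we find a proper lower semicontinuous convex function $f$ such that
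$$
f(a)+f^*(a^*)-aa^*\ \le\ \frac{F_{A,n}(a,a^*)-aa^*}{n-1}\qquad\text{for all }(a,a^*)\in\operatorname{gph}A .
$$
Let $g_n$ be the supremum of the numerator over the graph, and let $\lambda$ be the least $\varepsilon$ such that $\operatorname{gph}A\subset\operatorname{gph}\partial_\varepsilon f$ for some $f$. It follows that
$$
(n-1)\lambda\le g_n\le n\lambda\qquad\text{for all }n\ge2 .
$$
Both constants are best possible for each $n$, and no lower bound of this kind holds in $\mathbb R^2$. The case $n=2$ says that an operator on the line which is $\varepsilon$-monotone in the sense of Veselý [21] is contained in an $\varepsilon$-subdifferential, with the same $\varepsilon$. For finite operators on the line we also give a near-linear approximation scheme for the best approximate antiderivative.

The case $\lambda=0$ is classical [20, p. 240]. It is also known, in any dimension, that $\lambda$ is a maximum cycle mean; see Boodaghians and Vetta [10, Theorem 3.2] and Allen and Rehbeck [2]. The latter use the inequality $g_2\le2\lambda$ as an approximate law of demand, and note that longer cycles impose further restrictions. For a finite operator, max-plus spectral theory [5] gives $g_n=n\lambda+O(1)$, with a constant depending on the operator. Our contribution is that on the line this error never exceeds $\lambda$ itself. We know of no earlier bound of $\lambda$ by a universal multiple of $g_n$. The proof compares an optimal cycle with one of its shifts. This device is borrowed from the chord theorem for periodic functions [16], Aubry–Mather theory [6], and path swapping in Monge graphs [1].

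On the computational side, Karp's algorithm [17] finds $\lambda$ in $O(m^3)$ time for a graph of $m$ points. Each of its $m$ rounds is here a discrete conjugate, so the Linear-time Legendre Transform (LLT) [18] lowers the cost to $O(m^2)$. General approximation schemes for cycle means [3, 12] take all $m^2$ arc weights as input. Our scheme runs in $O(\delta^{-1}m\log m)$ time, which for fixed $\delta$ is optimal in the algebraic computation tree model.

Section 1 fixes the notation, Section 2 proves the inequalities, and Section 3 contains the algorithms. Section 4 lists what remains open.

## 1. Preliminary

Throughout, $A:\mathbb R\rightrightarrows\mathbb R$ has a nonempty graph, which may be infinite unless stated otherwise. We write $z=(a,a^*)$ and $z_i=(a_i,a_i^*)$, and denote by $\Gamma$ the set of proper lower semicontinuous convex functions on $\mathbb R$. The *Fenchel–Young gap* of $f\in\Gamma$ is
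$$
D_f(x,x^*)=f(x)+f^*(x^*)-xx^*\ \ge 0 .
$$
Thus $x^*\in\partial_\varepsilon f(x)$ if and only if $D_f(x,x^*)\le\varepsilon$.

**Definition 1.1.** A *cycle* of length $|C|=k\ge1$ is a sequence $C=(z_1,\dots,z_k)$ in $\mathbb R^2$, indexed modulo $k$, with repetitions allowed. It is *simple* if its points are distinct. Its *gain* is
$$
\sigma(C)=\sum_{i=1}^k(a_{i+1}-a_i)a_i^*,
$$
and its *mean* is $\sigma(C)/|C|$. Sums over $C$ count points with multiplicity.

Two cycles with a common point can be spliced there into one cycle; lengths and gains then add. Conversely, every cycle decomposes in this way into simple cycles. If $f\in\Gamma$ and all $D_f(z_i)$ are finite, telescoping gives
$$
\sigma(C)=\sum_{i=1}^kD_f(z_i)-\sum_{i=1}^kD_f(a_{i+1},a_i^*). \tag{1}
$$

**Definition 1.2 ([7]).** For $n\ge2$, the *Fitzpatrick function of order $n$* is
$$
F_{A,n}(x,x^*)=\sup_{z_1,\dots,z_{n-1}\in\operatorname{gph}A}\Big(a_1x^*+\sum_{i=1}^{n-2}(a_{i+1}-a_i)a_i^*+(x-a_{n-1})a_{n-1}^*\Big). \tag{2}
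$$

We set
$$
\Phi_n(x,x^*)=F_{A,n}(x,x^*)-xx^*,\qquad g_n=\sup_{\operatorname{gph}A}\Phi_n,\qquad \lambda=\sup_{C\text{ in }\operatorname{gph}A}\frac{\sigma(C)}{|C|}.
$$
For $z\in\operatorname{gph}A$, the number $\Phi_n(z)\in[0,+\infty]$ is the supremum of the gains of the cycles of length $n$ in $\operatorname{gph}A$ through $z$. In particular,
$$
\Phi_2(a,a^*)=\sup_{(b,b^*)\in\operatorname{gph}A}(b-a)(a^*-b^*).
$$

The next fact is Rockafellar's construction [20, Theorem 24.8] with tolerances; compare [2, 10]. We include the proof because our tolerances vary from point to point.

**Fact 1.3.** *Let $\emptyset\ne B\subset\mathbb R^2$ and $\varepsilon:B\to\mathbb R$. There is $f\in\Gamma$ with $D_f\le\varepsilon$ on $B$ if and only if $\sigma(C)\le\sum_C\varepsilon$ for every cycle $C$ in $B$.*

**Proof.** Necessity follows from (1). For sufficiency, fix $z_1\in B$ and let
$$
f(x)=\sup_{k\ge1,\ z_2,\dots,z_k\in B}\Big(\sum_{i=1}^{k-1}(a_{i+1}-a_i)a_i^*+(x-a_k)a_k^*-\sum_{i=1}^k\varepsilon(z_i)\Big).
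$$
The hypothesis gives $f(a_1)\le0$, so $f\in\Gamma$. Appending $z\in B$ to the sequences in the supremum shows that
$$
f(x)\ge f(a)+(x-a)a^*-\varepsilon(z)\qquad\text{for all }x.
$$
Hence $f(a)$ is finite and $D_f(z)\le\varepsilon(z)$. □

So $\lambda$ is the least $\varepsilon$ for which $\operatorname{gph}A\subset\operatorname{gph}\partial_\varepsilon f$ for some $f\in\Gamma$, with $\lambda=+\infty$ if there is none.

## 2. Growth of Fitzpatrick Functions

Our main tool says that, under a subgradient condition, a cycle can be closed after any prescribed number of steps at the cost of only one term.

**Lemma 2.1.** *Let $f\in\Gamma$, and let $(z_i)_{i\in\mathbb Z}$ be a periodic sequence with $a_i^*\in\partial f(a_{i+1})$ for all $i$. For every $n\ge1$, one of the cycles $C_i=(z_i,\dots,z_{i+n-1})$ satisfies*
$$
\sigma(C_i)\ \ge\ \sum_{C_i}D_f-\max_{C_i}D_f .
$$

**Proof.** The points $p_i=(a_i,a_{i-1}^*)$ belong to $\operatorname{gph}\partial f$. They are therefore totally ordered by the coordinatewise order, and their order is that of the numbers $s_i=a_i+a_{i-1}^*$.

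Put $\Delta(i,j)=D_f(a_i,a_{j-1}^*)$. These numbers are finite and nonnegative, with $\Delta(i,i)=0$ and $\Delta(i,i+1)=D_f(z_i)$. By (1),
$$
\sigma(C_i)=\sum_{C_i}D_f-\Delta(i,i+n). \tag{3}
$$
Expanding the definitions and using $\Delta(j,j)=0$ gives
$$
\Delta(i,k)=\Delta(i,j)+\Delta(j,k)+(a_j-a_i)(a_{k-1}^*-a_{j-1}^*).
$$
If $p_j$ lies between $p_i$ and $p_k$, in either order, the last term is nonnegative. In that case
$$
\Delta(i,j)\le\Delta(i,k)\quad\text{and}\quad\Delta(j,k)\le\Delta(i,k). \tag{4}
$$

The periodic sequence $s_{i+n}-s_i$ sums to zero over a period, so it has a nonnegative term followed by a nonpositive one. Thus, for some $i$,
$$
p_i\le p_{i+n}\quad\text{and}\quad p_{i+n+1}\le p_{i+1}.
$$

If $p_{i+n}\le p_{i+1}$, then $p_{i+n}$ lies between $p_i$ and $p_{i+1}$. By (4),
$$
\Delta(i,i+n)\le\Delta(i,i+1)=D_f(z_i),
$$
and (3) shows that $C_i$ is the required cycle.

Otherwise $p_{i+1}$ lies between $p_{i+n}$ and $p_{i+n+1}$. By (4),
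$$
\Delta(i+1,i+n+1)\le\Delta(i+n,i+n+1)=D_f(z_{i+n}).
$$
Since $z_{i+n}$ belongs to $C_{i+1}$, that cycle has the required property. □

Fact 1.3 requires a test on cycles of all lengths. If one term is dropped from the test, a single length suffices.

**Proposition 2.2.** *Let $\emptyset\ne B\subset\mathbb R^2$, $\varepsilon:B\to\mathbb R$ and $n\ge2$. Assume that every cycle $C$ of length $n$ in $B$ satisfies*
$$
\sigma(C)\le\sum_C\varepsilon-\max_C\varepsilon . \tag{5}
$$
*Then there is $f\in\Gamma$ with $D_f\le\varepsilon$ on $B$.*

**Proof.** The criterion in Fact 1.3 involves finitely many points at a time, so we may assume that $B$ is finite. Let
$$
\mu=\max_{C\text{ in }B}\frac1{|C|}\Big(\sigma(C)-\sum_C\varepsilon\Big).
$$
By decomposition, this maximum is attained at a simple cycle $(z_1,\dots,z_k)$. Fact 1.3 provides $f\in\Gamma$ with $D_f\le\varepsilon+\mu$ on $B$. For the maximizing cycle, (1) reads
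$$
\sum_{i=1}^k(\varepsilon(z_i)+\mu)=\sum_{i=1}^kD_f(z_i)-\sum_{i=1}^kD_f(a_{i+1},a_i^*).
$$
This forces
$$
D_f(z_i)=\varepsilon(z_i)+\mu\quad\text{and}\quad a_i^*\in\partial f(a_{i+1})\qquad\text{for all }i. \tag{6}
$$
Extend the cycle periodically. Lemma 2.1 yields a cycle $C$ of length $n$ with
$$
\sigma(C)\ge\sum_C\varepsilon-\max_C\varepsilon+(n-1)\mu .
$$
Comparison with (5) gives $\mu\le0$, so $D_f\le\varepsilon$ on $B$. □

We can now prove our main result.

**Theorem 2.3.** *For every $A:\mathbb R\rightrightarrows\mathbb R$ and every $n\ge2$, there is $f\in\Gamma$ such that*
$$
D_f\le\frac{\Phi_n}{n-1}\qquad\text{on }\operatorname{gph}A . \tag{7}
$$
*Moreover, in $[0,+\infty]$,*
$$
(n-1)\lambda\le g_n\le n\lambda . \tag{8}
$$

**Proof.** Let $B=\{z\in\operatorname{gph}A\mid\Phi_n(z)<+\infty\}$. If $B$ is empty, any $f$ satisfies (7). Otherwise set $\varepsilon=\Phi_n/(n-1)$ on $B$. A cycle $C$ of length $n$ in $B$ satisfies $\sigma(C)\le\Phi_n(z)$ for each of its points $z$. Discard one term at which $\varepsilon$ is largest, and average the other $n-1$ inequalities. The result is (5), so Proposition 2.2 gives (7).

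If $g_n<+\infty$, then (7) and Fact 1.3 give $\lambda\le g_n/(n-1)$. The same inequality is trivial if $g_n=+\infty$. The upper bound in (8) follows from the definition of $\lambda$. □

In particular, the numbers $g_n$ are either all finite or all infinite, and
$$
\sup_{n\ge2}\frac{g_n}{n}=\lambda=\inf_{n\ge2}\frac{g_n}{n-1}.
$$

**Corollary 2.4.** *Let $A:\mathbb R\rightrightarrows\mathbb R$, $\varepsilon\ge0$ and $n\ge2$.*

(i) *If $(a-b)(a^*-b^*)\ge-\varepsilon$ for all $(a,a^*),(b,b^*)\in\operatorname{gph}A$, then $\operatorname{gph}A\subset\operatorname{gph}\partial_\varepsilon f$ for some $f\in\Gamma$.*

(ii) *Assume that each set of at most $n$ points of $\operatorname{gph}A$ lies in the graph of the $\varepsilon$-subdifferential of some function in $\Gamma$, which may depend on the set. Then $\operatorname{gph}A\subset\operatorname{gph}\partial_{n\varepsilon/(n-1)}f$ for a single $f\in\Gamma$.*

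**Proof.** In (i) we have $g_2\le\varepsilon$. In (ii), Fact 1.3 gives $g_n\le n\varepsilon$. Apply (7). □

**Example 2.5 (Sharpness).** Let
$$
\operatorname{gph}A=\{(0,0)\}\cup\{(-t,1/t)\mid t>0\},
$$
and let $f$ be the indicator function of $(-\infty,0]$. Then $D_f$ is $0$ at the origin and $1$ on the rest of the graph. By (1), a cycle of length $k$ through the origin has gain at most $k-1$. A cycle avoiding the origin lies in a monotone set, so its gain is at most $0$. For $0<t<1$, the cycle
$$
(0,0),\ (-t,t^{-1}),\ \dots,\ (-t^{n-1},t^{-(n-1)}) \tag{9}
$$
has gain $1+(n-2)(1-t)$. Letting $t\to0$, we find $g_n=n-1$ for all $n$, and $\lambda=1$.

So this one operator attains the lower bound in (8) for every $n$, and the constants in (7) and Corollary 2.4(i) cannot be lowered. Simple cycles of length at most $n$ have mean at most $(n-1)/n$, so the constant in Corollary 2.4(ii) is also optimal.

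Now keep only the $n$ points of (9). For small $t$, the mean of (9) exceeds $(n-2)/(n-1)$, which bounds the means of all shorter simple cycles. For this finite operator, $\lambda$ is attained by a cycle of length $n$, and $g_n=n\lambda$.

**Remark 2.6.** The restriction to the line is essential. The rotation of $\mathbb R^2$ by the angle $\pi/n$ is $n$-cyclically monotone but not $(n+1)$-cyclically monotone [4, 7]. It has $g_n=0$ and, by homogeneity, $\lambda=+\infty$.

For finite operators, Lemma 2.1 also describes the growth of $F_{A,n}$ away from the graph.

**Proposition 2.7.** *Let $A:\mathbb R\rightrightarrows\mathbb R$ be finite and $(x,x^*)\in\mathbb R^2$. The sequence $d_n=F_{A,n}(x,x^*)-n\lambda$ is bounded, and*
$$
\limsup_{n\to\infty}d_n-\liminf_{n\to\infty}d_n\le\lambda .
$$

**Proof.** Call $(z_1,\dots,z_{n-1})$ a chain of order $n$, and call the expression in (2) its value. Splicing a cycle $C$ into a chain at a common point adds $|C|$ to the order and $\sigma(C)$ to the value. Call a cycle critical if its mean is $\lambda$.

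Every chain arises by splicing simple cycles into one of the finitely many chains without repeated points. Hence there are constants $c$ and $\lambda'<\lambda$ with two properties: every chain of order $n$ has value at most $c+n\lambda$, and those meeting no critical cycle have value at most $c+n\lambda'$. On the other hand, a chain that keeps following a critical cycle has value $n\lambda+O(1)$. So $(d_n)$ is bounded, and for large $n$ an optimal chain meets a critical cycle $C$.

Choose $f\in\Gamma$ with $D_f\le\lambda$ on the graph. As in (6), $C$ satisfies the hypothesis of Lemma 2.1, and $D_f=\lambda$ on $C$. For each $r\ge1$, the lemma gives a cycle of length $r$, made of points of $C$, with gain at least $(r-1)\lambda$. Splice first $C$ and then this cycle into the optimal chain. We obtain
$$
d_{n+|C|+r}\ge d_n-\lambda\qquad\text{for all }r\ge1.
$$
Thus $\liminf_k d_k\ge d_n-\lambda$ for all large $n$. □

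Equality holds for $\operatorname{gph}A=\{(0,1),(1,0)\}$, where $\lambda=1/2$ and $F_{A,n}(0,1)=\lfloor n/2\rfloor$.

Since (7) is pointwise, it can be integrated. This bounds the suboptimality of a transport plan on the line by the gains of cyclic exchanges among $n$ points.

**Corollary 2.8.** *Let $\gamma,\gamma'$ be Borel probability measures on $\mathbb R^2$ with finite second moments and the same marginals. Let $\operatorname{gph}A=\operatorname{supp}\gamma$ and $n\ge2$. Then*
$$
\int|x-y|^2\,d\gamma-\int|x-y|^2\,d\gamma'\le\frac2{n-1}\int\Phi_n\,d\gamma .
$$

**Proof.** Assume the right side is finite, and take $f$ from (7). Then $f(x)+f^*(y)$ is $\gamma$-integrable. So is each summand, because both have affine minorants. Therefore
$$
\int xy\,d\gamma'\le\int\big(f(x)+f^*(y)\big)\,d\gamma\le\int xy\,d\gamma+\frac1{n-1}\int\Phi_n\,d\gamma .
$$
Expanding the squares finishes the proof. □

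## 3. Numerical Computation

In this section $A$ is finite, and time counts arithmetic operations and comparisons on real numbers. After sorting, the graph consists of the points $\zeta_i=(\alpha_i,\alpha_i^*)$ with $\alpha_1\le\dots\le\alpha_m$. We use two results from computational geometry.

**Fact 3.1.**

(i) ([19], by three-dimensional convex hulls and planar point location.) *The maximum of $m$ affine functions on $\mathbb R^2$ can be evaluated at $m$ given points in $O(m\log m)$ time.*

(ii) ([11].) *A set of at most $m$ points in the plane can be maintained under insertions, deletions, and queries for a point maximizing a given linear function, in $O(\log m)$ amortized time per operation.*

Given *labels* $u_i$ and tolerances $\varepsilon_i$, define
$$
\ell_i(x)=u_i+(x-\alpha_i)\alpha_i^*-\varepsilon_i,\qquad f=\max_{1\le i\le m}\ell_i . \tag{10}
$$
Since $f\ge\ell_j$, we have $f^*(\alpha_j^*)\le\alpha_j\alpha_j^*-u_j+\varepsilon_j$. Hence, for $\eta\ge0$,
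$$
\ell_i(\alpha_j)\le u_j+\eta\ \text{ for all }i,j\quad\Longrightarrow\quad D_f(\zeta_j)\le\varepsilon_j+\eta\ \text{ for all }j. \tag{11}
$$

For $n=2$, one sweep from left to right produces a function as in Theorem 2.3.

**Proposition 3.2.** *Let $\varepsilon_i=\Phi_2(\zeta_i)$, $u_1=0$, and $u_j=\max_{i<j}\ell_i(\alpha_j)$ for $j\ge2$. Then the function $f$ in (10) satisfies $D_f\le\Phi_2$ on $\operatorname{gph}A$. Both $f$ and $g_2$ can be computed in $O(m\log m)$ time.*

**Proof.** We check (11) with $\eta=0$. Clearly $\ell_i(\alpha_j)\le u_j$ for $i\le j$. It remains to show $\ell_j(\alpha_i)\le u_i$ for $i<j$, that is,
$$
u_j-u_i\le(\alpha_j-\alpha_i)\alpha_j^*+\varepsilon_j . \tag{12}
$$
Follow the maximizers back from $j$. This gives indices $j=j_r>\dots>j_1>i\ge j_0$ with $u_{j_{s+1}}=\ell_{j_s}(\alpha_{j_{s+1}})$.

We use the following observation. If $p<j$ and $0\le d\le\alpha_j-\alpha_p$, then
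$$
d(\alpha_p^*-\alpha_j^*)\le\max\{0,\sigma(\zeta_p,\zeta_j)\}\le\min\{\varepsilon_p,\varepsilon_j\}.
$$
For $1\le s<r$, it yields
$$
u_{j_{s+1}}-u_{j_s}=(\alpha_{j_{s+1}}-\alpha_{j_s})\alpha_{j_s}^*-\varepsilon_{j_s}\le(\alpha_{j_{s+1}}-\alpha_{j_s})\alpha_j^* .
$$
Since $u_i\ge\ell_{j_0}(\alpha_i)$, it also yields
$$
u_{j_1}-u_i\le(\alpha_{j_1}-\alpha_i)\alpha_{j_0}^*\le(\alpha_{j_1}-\alpha_i)\alpha_j^*+\varepsilon_j .
$$
Adding these inequalities proves (12).

Fact 3.1(i), applied to $F_{A,2}$, computes all the $\varepsilon_i$ and hence $g_2$. Each label then takes one query of Fact 3.1(ii) on the points $(\alpha_i^*,\ u_i-\alpha_i\alpha_i^*-\varepsilon_i)$ with $i<j$. □

The uniform error of this function is at most $g_2\le2\lambda$. To approach $\lambda$, we allow the sweep to correct earlier labels. As in scaling algorithms for shortest paths [15], violations below a threshold are ignored. From now on, all tolerances in (10) equal a parameter $\mu>0$, and $\ell_i$ always refers to the current label $u_i$.

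**Algorithm 3.3 (Test of the error level $\mu$).**

```
Input: sorted gph A, a real μ > 0, an integer K ≥ 1
Output: a function f, or FAIL
 1  η ← μ/K
 2  for t = 1..m do
 3      u_t ← 0 if t = 1, and u_t ← max_{i<t} ℓ_i(α_t) otherwise
 4      Q ← {t}
 5      while Q is not empty do
 6          remove an index i from Q
 7          while some j ≤ t has ℓ_i(α_j) > u_j + η do
 8              u_j ← ℓ_i(α_j) and add j to Q        (u_j is raised)
 9              if u_j has been raised K times then return FAIL
10  return f = max_i ℓ_i
```

Labels never decrease, and $\ell_i$ changes only when $i$ enters $Q$. Therefore, at the end of round $t$,
$$
\ell_i(\alpha_j)\le u_j+\eta\qquad\text{for all }i,j\le t. \tag{13}
$$
The algorithm is fast because no label can move far.

**Lemma 3.4.** *If $\lambda\le\mu$, no label ever exceeds its initial value by more than $\mu$.*

**Proof.** Choose $h\in\Gamma$ with $D_h\le\mu$ on the graph, and put $v_i=u_i-h(\alpha_i)$. Apart from $u_1\leftarrow0$, every assignment has the form $u_j\leftarrow\ell_i(\alpha_j)$ for some source $i$. It gives $v_j$ the value
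$$
v_i+D_h(\zeta_i)-\mu-D_h(\alpha_j,\alpha_i^*)\ \le\ v_i . \tag{14}
$$
So no $v_j$ ever exceeds the initial value of $v_1$, and $u_1$ is never raised.

Fix $t\ge2$. For $i<t$, let $w_i$ be the value of $v_i+D_h(\zeta_i)-\mu$ at the end of round $t-1$. Set
$$
M=\max_{i<t\le q\le m}\big(w_i-D_h(\alpha_q,\alpha_i^*)\big).
$$
We claim that every value assigned to any $v_j$ from round $t$ onward is at most $M$. We use induction on the assignments. If the current label of the source $i$ was assigned in round $t$ or later, the claim follows from (14). Otherwise $i<t$, and $\ell_i$ has not changed since the end of round $t-1$. By (13), it cannot raise a label with index less than $t$. Hence $j\ge t$, and the assigned value $w_i-D_h(\alpha_j,\alpha_i^*)$ is at most $M$. This proves the claim.

For $i<t\le q$ we have $\alpha_i\le\alpha_t\le\alpha_q$. Convexity of $D_h(\cdot,\alpha_i^*)$ gives
$$
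D_h(\alpha_t,\alpha_i^*)\le\max\{D_h(\zeta_i),\,D_h(\alpha_q,\alpha_i^*)\}\le\mu+D_h(\alpha_q,\alpha_i^*).
$$
Therefore
$$
M\le\mu+\max_{i<t}\big(w_i-D_h(\alpha_t,\alpha_i^*)\big).
$$
The last maximum is the initial value of $v_t$, which completes the proof. □

**Proposition 3.5.** *Algorithm 3.3 runs in $O(Km\log m)$ time. If it fails, then $\lambda>\mu$. Otherwise its output satisfies $D_f\le(1+1/K)\mu$ on $\operatorname{gph}A$.*

**Proof.** A label raised $K$ times has increased by more than $K\eta=\mu$. So failure implies $\lambda>\mu$, by Lemma 3.4. In case of success, apply (13) and (11).

There are at most $m$ initializations and $Km$ raises. Hence Lines 3 and 7 are evaluated $O(Km)$ times. Using Fact 3.1(ii), we maintain the two point sets
$$
\{(\alpha_i^*,\ u_i-\alpha_i\alpha_i^*)\}\quad\text{and}\quad\{(\alpha_j,u_j)\}
$$
for the labels defined so far. Line 3 is one query on the first set. Line 7 is decided by maximizing $\alpha_i^*\alpha_j-u_j$ over $j$, which is one query on the second. Each assignment takes $O(1)$ updates. □

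**Theorem 3.6.** *Let $A:\mathbb R\rightrightarrows\mathbb R$ have a graph of $m\ge2$ points, and let $0<\delta\le1$. In $O(\delta^{-1}m\log m)$ time, one can compute a number $\hat\lambda$ and a maximum $f$ of $m$ affine functions such that*
$$
\lambda\le\max_{\operatorname{gph}A}D_f\le\hat\lambda\le(1+\delta)\lambda .
$$

**Proof.** The first inequality holds for every $f\in\Gamma$. Apply Proposition 3.2. If $g_2=0$, it returns an exact antiderivative, and we take $\hat\lambda=0$.

Otherwise, Theorem 2.3 places $\lambda$ in the interval $[L,U]=[g_2/2,g_2]$. While the width $W=U-L$ exceeds $\delta g_2/8$, run Algorithm 3.3 with
$$
\mu=L+W/3,\qquad K=\lceil3g_2/W\rceil .
$$
Note that $\mu/K\le W/3$. On failure, replace $L$ by $L+W/3$. On success, replace $U$ by $L+2W/3$. By Proposition 3.5 the interval still contains $\lambda$, and its width is multiplied by $2/3$. The values of $K$ grow geometrically, so their sum is $O(1/\delta)$.

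At the end, $\lambda\le U\le\lambda+\delta g_2/8\le(1+\delta/4)\lambda$. A last run with $\mu=U$ and $K=\lceil2/\delta\rceil$ must therefore succeed. Return its output together with $\hat\lambda=(1+\delta/2)U$. Then
$$
\hat\lambda\le(1+\delta/2)(1+\delta/4)\lambda\le(1+\delta)\lambda .
$$
The time bound follows from Proposition 3.5. □

By (8), this one computation estimates the Fitzpatrick gaps of all orders:
$$
\frac{(n-1)\hat\lambda}{1+\delta}\le g_n\le n\hat\lambda\qquad\text{for all }n\ge2 .
$$

**Proposition 3.7.** *Given an unsorted list of $m$ graph points, approximating $\lambda$ within any constant factor requires $\Omega(m\log m)$ operations in the algebraic computation tree model.*

**Proof.** Such an approximation decides whether $\lambda=0$, that is, whether $A$ is monotone. For $t\in\mathbb R^k$, list the $2k$ points $(t_i,t_i)$ and $(t_i+1,t_i)$. They form a monotone set exactly when, for all $i,j$, either $t_i=t_j$ or $|t_i-t_j|\ge1$. On the set of such $t$, the sign of each $t_i-t_j$ is locally constant, so this set has at least $k!$ connected components. By Ben-Or's theorem [9], deciding membership in a subset of $\mathbb R^k$ with $N$ components takes $\Omega(\log N)-O(k)$ operations. Here this is $\Omega(k\log k)$. □

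| Method | Guarantee | Time |
|---|---|---|
| Karp [17] | exact $\lambda$ | $O(m^3)$ |
| Karp with the LLT [18] | exact $\lambda$ | $O(m^2)$ |
| Proposition 3.2 | $D_f\le\Phi_2\le2\lambda$ on the graph | $O(m\log m)$ |
| Theorem 3.6 | $D_f\le(1+\delta)\lambda$ on the graph | $O(\delta^{-1}m\log m)$ |

Table 3.1: Measuring and fitting a finite operator on the line.

## 4. Conclusion

On the real line, the equivalence between monotonicity and cyclic monotonicity is stable, with sharp constants. The Fitzpatrick function of order $n$ determines the error of the best approximate antiderivative within the factor $n/(n-1)$, and it bounds the error of a suitable convex function at every point of the graph. For finite operators, a nearly optimal antiderivative can be computed, at any fixed relative accuracy, in the time needed to sort the data.

Two computational questions remain. We do not know whether $\lambda$ can be found exactly in near-linear time. Nor do we know whether a function satisfying the pointwise bound (7) can be computed in near-linear time when $n\ge3$.
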